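# Achieving Zero Constraint Violation at the Optimal Quantum Rate via Frozen-Noise Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a constrained Markov decision process (CMDP), an agent maximizes a utility while satisfying safety constraints. With a classical simulator, finding an $\epsilon$-optimal policy with zero constraint violation requires order $SAH/(\varphi\epsilon)^2$ samples, even for one constraint. Here $S$ and $A$ count states and actions, $H=1/(1-\gamma)$, $\varphi$ is the Slater margin, and values are normalized. We show that
$$\tilde O\Big(\frac{SA\sqrt H}{\varphi\epsilon}+SAH\Big)$$
queries suffice when the simulator can be run in superposition. The bound holds for a concave utility and any number of concave constraints, and it does not depend on that number. We also prove an $\Omega(SA\sqrt H/(\varphi\epsilon))$ lower bound. For $\varphi\epsilon\le H^{-1/2}$, this determines the quantum query complexity up to logarithmic factors. The algorithm anneals a distribution over occupancy measures while holding the noise in its estimate of the flow equations fixed.

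## 1 Introduction

Many sequential decision problems come with requirements that must hold exactly, such as power budgets or limits on visits to unsafe states. CMDPs model these requirements as constraints on the occupancy measure of the policy (Altman 1999). When the dynamics are available only through a simulator, the basic cost is the number of simulator calls.

Bai et al. (2022) showed that $\tilde O(1/\epsilon^2)$ calls suffice for zero violation. Vaswani, Yang and Szepesvári (2022) then found the classical minimax rate for one constraint, which is $\tilde\Theta(SAH/(\varphi\epsilon)^2)$ in our normalization. A simulator given as a program can also be run on a quantum computer, and the classical lower bound then no longer applies. Without constraints, such access gives a quadratic saving in both accuracy and horizon (Wang et al. 2021).

Constraints obstruct the known route to that saving. Quantum mean estimation speeds up algorithms that make few, accurate estimates, as dynamic programming does. Stochastic primal-dual methods make order $1/\epsilon^2$ crude estimates in sequence. Solving one MDP per Lagrange multiplier multiplies the cost by the number of dual iterations, and learning the whole kernel costs an extra factor of $S$. We therefore ask: *Does the full quadratic quantum speedup survive when arbitrarily many constraints must be satisfied exactly?*

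We prove that it does. Our contributions are as follows.

- **Upper bound.** We find an $\epsilon$-optimal, exactly feasible stationary policy with high probability, using $\tilde O(SA\sqrt H/(\varphi\epsilon)+SAH)$ queries (Theorem 3). Per state-action pair, the leading term is the square root of the classical minimax rate.
- **Lower bound.** The leading term is necessary with only two concave constraints (Theorem 4). In particular, constraints remove the $\sqrt A$ dependence that Grover search gives for unconstrained MDPs.
- **Method.** We keep a single noisy copy of the flow residual in a quantum register and never resample its noise. The cost of optimizing is then governed by the length of an annealing path, which is polylogarithmic (Theorem 1).

These results concern query complexity. We do not bound the number of gates between queries.

## 2 Related work

**Classical constrained RL.** Bai et al. (2022) use $\tilde O(ISAH^2/(\varphi\epsilon)^2)$ samples for $I$ linear constraints, with guarantees in expectation. A later version of their paper treats concave utilities. We borrow their conservative tightening of the constraints. The minimax analysis of Vaswani et al. (2022) has been extended to average reward (Wei, Li and Yang 2025) and to online access (Liu, Li and Yang 2026). Sharp horizon dependence rests on the total variance argument of Azar, Munos and Kappen (2013), and our Lemma 1(a) is a form of it.

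**Quantum RL.** For unconstrained MDPs, Wang et al. (2021) prove upper bounds $\tilde O(SA\sqrt H/\epsilon)$ for $\epsilon\le H^{-1/2}$ and $\tilde O(S\sqrt A H^2/\epsilon)$, and a lower bound $\Omega(S\sqrt{AH}/\epsilon)$. Doriguello (2026) improves the second upper bound to $\tilde O(S\sqrt A H^{3/2}/\epsilon)$. These algorithms do not handle constraints, and we know of no earlier quantum bound for zero violation. Appendix A.1 compares the rates.

**Quantum estimation and optimization.** Holding a vector estimate in a register goes back to Jordan (2005), and underlies the estimators of van Apeldoorn (2021) and Cornelissen, Hamoudi and Jerbi (2022). For stochastic convex optimization in dimension $d$, Sidford and Zhang (2023) obtain the rate $1/\epsilon$ at a dimension cost of $d^{3/2}$.

Annealing was applied to convex optimization by Kalai and Vempala (2006), and its quantum version is due to Somma et al. (2008). Our path length bound follows the reasoning behind adaptive cooling schedules (Štefankovič, Vempala and Vigoda 2009). We implement the path by state conversion (Lee et al. 2011), in the form given by Belovs and Yolcu (2023). The lower bound uses the adversary method of Ambainis (2002).

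## 3 Problem Formulation

The MDP has $S\ge2$ states, $A$ actions, an unknown kernel $P$, a known initial distribution $\rho$ and a known discount $\gamma$. Put $H=1/(1-\gamma)$ and $m=SA$. We index state-action pairs by $j\in[m]$, and write $s_j$ for the state of pair $j$.

Let $\Lambda$ be the probability simplex on $[m]$. The occupancy measure of a stationary policy is
$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
These measures form a polytope $\mathcal F\subseteq\Lambda$. Any $x\in\Lambda$ induces a policy $\pi_x(a|s)\propto x(s,a)$, defined arbitrarily at states of zero mass.

We are given concave functions $f,h_1,\dots,h_I$ on $\Lambda$, each 1-Lipschitz in $\ell_1$. The problem is
$$f^*=\max_\pi f(\lambda^\pi)\quad\text{s.t.}\quad h_i(\lambda^\pi)\ge0\quad\forall i\in[I].\tag{1}$$
The usual CMDP is the linear case, with rewards and constraint functions in $[-1,1]$.

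Following Wang et al. (2021), a *quantum generative model* is a unitary
$$U:\ |j\rangle|0\rangle\mapsto|j\rangle\sum_{s'}\sqrt{P(s'|j)}\,|s'\rangle|\mathrm{junk}_{j,s'}\rangle .$$
The junk states are arbitrary and unknown, so every reversibly compiled classical simulator qualifies. A query is a controlled application of $U$ or $U^\dagger$. Measuring after one query gives a classical sample.

Between queries, any operation independent of $U$ is allowed. We use continuous registers for convenience. Since the set of oracles is compact, these can be truncated to finite dimension with arbitrarily small error.

## 4 Algorithm Development

**Conservative objective.** Let $\varphi$ be the margin in Assumption 1 below, and set $\kappa=\varphi\epsilon/6$. Define
$$d(x)=\max_i(\kappa-h_i(x))_+,\qquad \Phi(x)=\tfrac12\big(d(x)-\tfrac\varphi8f(x)\big).\tag{2}$$
The function $\Phi$ is known, convex and 1-Lipschitz. It will suffice to minimize it over the unknown set $\mathcal F$.

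**Flow equations.** For a pair $j$, draw $s'\sim\gamma P(\cdot|j)+(1-\gamma)\rho$ and call $g=e_{s'}-e_{s_j}$ a *sampled edge*. One query simulates this draw coherently, so from now on $U$ denotes the oracle for this kernel. Write
$$Z_j=\mathbb E_j[g],\qquad \sigma_j(v)^2=\mathbb E_j(g\cdot v)^2,\qquad \mathcal E_x(v)=\sum_jx_j\sigma_j(v)^2 .$$
With $Zx=\sum_jx_jZ_j$, the flow equations say that $\mathcal F=\{x\in\Lambda:Zx=0\}$.

**Residual penalty.** A *network* is a matrix $M=\mathrm{Id}+\sum_t\omega_tg_tg_t^\top$, with edges $g_t$ and weights $\omega_t\ge0$. It defines norms $\|v\|_M^2=v^\top Mv$ and $\|w\|_*^2=w^\top M^{-1}w$, and *resistances* $c_j=\mathbb E_j\|g\|_*^2\in[0,2]$. We penalize a residual $w\in\mathbb R^S$ by
$$R(w)=\max_{v\in[-1,1]^S}\big\{v\cdot w-\tfrac12\|v\|_M^2\big\},\qquad \tilde R(w)=\mathbb E_{z\sim N(0,\mathrm{Id})}R(w+z).$$

**Frozen-noise annealing.** Fix a scale $T\ge\max\{3,mH^{3/2}\}$ and put $L=\log T$. The procedure ANNEAL$(M,\Psi)$ takes a network $M$ and a Lipschitz convex function $\Psi:\Lambda\to[0,T/H]$. It first uses classical samples to find weights with
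$$1+Hc_j\le\alpha_j^2\le4(1+Hc_j).\tag{3}$$
For $\theta\in[0,1]$, define the known convex potentials
$$W_0(x)=m\sum_j\alpha_j\big(x_j\log(Tx_j)+1/T\big),\qquad W_\theta(x,w)=W_0(x)+\theta\big(\Psi(x)+\tilde R(w)\big).$$
Let $\nu$ be the uniform law on $\Lambda$, and let $q$ be the density of $N(0,M)$. Put $\mathcal N_\theta(u)=\int e^{-W_\theta(x,TZx+u)}d\nu(x)$ and
$$\psi_\theta(x,w)=e^{-W_\theta(x,w)/2}\,\chi_\theta(w-TZx),\qquad \chi_\theta=\sqrt{q/\mathcal N_\theta}.\tag{4}$$
This is a unit vector in $L^2(\nu\times dw)$. The procedure prepares $\psi_1$ and measures $x$.

Under the law $\psi_\theta^2$, the register $w$ equals $TZx+u$, and the noise $u$ is $N(0,M)$ for every $\theta$. Given $u$, the point $x$ has a log-concave Gibbs law. Raising $\theta$ therefore moves $x$ and leaves the noise frozen.

The full algorithm also uses two classical procedures that build networks from $n=\lceil mH\rceil$ samples. SAMPLE$(x)$ draws $n$ independent edges with $j\sim x$ and gives them unit weight. EXPLORE chooses its samples adaptively and is defined in Appendix D.1.

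> **Algorithm 1: Frozen-Noise Annealing**
>
> **Input:** a convex 1-Lipschitz $\Phi$ and an accuracy $\xi\le H^{-1/2}$.
>
> **Parameters:** $T$ is the least integer $T\ge3$ with $T\ge C_0mH\log^5(T)/\xi$, for a large absolute constant $C_0$. Let $K=\lceil\log_2T\rceil$.
>
> 1. $M\leftarrow$ EXPLORE.
> 2. $x^0\leftarrow$ ANNEAL$\big(M,\frac T{4H}(\Phi-\min_\Lambda\Phi)\big)$, and $\bar x^0\leftarrow x^0$.
> 3. For $k=1,\dots,K$:
>    - $M_k\leftarrow$ SAMPLE$(\bar x^{k-1})$;
>    - $x^k\leftarrow$ ANNEAL$\big(M_k,\frac T{4H}\|\cdot-x^0\|_1\big)$;
>    - $\bar x^k\leftarrow(\bar x^{k-1}+x^k)/2$.
>
> **Output:** $\bar x=\bar x^K$ and $\bar\pi=\pi_{\bar x}$.

Step 2 finds a point close to some near-optimal occupancy measure. Step 3 turns it into a point close to the occupancy measure of its own induced policy.

## 5 Convergence Analysis

We first analyze one annealing run, then the occupancy measure returned by Algorithm 1, and finally the policy. The constraints enter only in the last part.

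**Assumption 1 (Strict feasibility).** For a known $\varphi\in(0,1]$, some $\hat\lambda\in\mathcal F$ satisfies $h_i(\hat\lambda)\ge\varphi$ for all $i$. The point $\hat\lambda$ need not be known.

The following lemma collects the facts about MDPs that we need. Let
$$\mathcal V=\{v\in[0,1]^S:Z_j\cdot v\le1/H\text{ for all }j\}.$$

**Lemma 1 (Flow residuals).** Let $x\in\Lambda$.

(a) For every $v$, $\ \mathcal E_x(v)=v^2\cdot Zx-2\sum_jx_jv(s_j)\,Z_j\cdot v$.

(b) $\mathrm{dist}_1(x,\mathcal F)\le2H\max_{v\in\mathcal V}|v\cdot Zx|$.

(c) If $\xi\le1$ and $|v\cdot Zx|\le\frac\xi{10}\big(\frac1H+\mathcal E_x(v)\big)$ for all $v\in[-1,1]^S$, then $\|x-\lambda^{\pi_x}\|_1\le\xi$.

The proof is in Appendix A.3.

### 5.1 Query Complexity of Annealing

Call $(M,\Psi)$ *$B$-regular at $\lambda\in\mathcal F$* if $B\ge m$ and
$$\sum_j\lambda_j\sqrt{1+Hc_j}\le\frac Bm,\qquad \Psi(\lambda)\le\Psi(x)+\tfrac12R(TZx)+B\quad\forall x\in\Lambda.\tag{5}$$
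The first condition says that the network covers $\lambda$. The second says that the penalty is exact up to $B$. Put $\tau_\theta=\theta+1/T$.

**Lemma 2 (Annealing path).** Assume (3) and (5). For every $\theta\in[0,1]$, the following hold under the law $\psi_\theta^2$.

(a) $\mathbb E[\alpha\cdot x]\le CLB/m$. Also, $\int_0^1\tau_\theta\,\mathbb E\,\mathrm{Var}_\theta(\Psi+\tilde R\mid u)\,d\theta\le CL^2B$.

(b) For both $y=\theta\nabla\tilde R(w)$ and $y=\nabla_w\log\psi_\theta$,
$$\mathbb E\sum_j\frac{x_j}{\alpha_j}\sigma_j(y)^2\le\frac{CL^2B}{mH}.$$

(c) The Fourier transform $\hat\psi_\theta(x,p)$ in the variable $w$ satisfies $\int\|p\|_\infty^2|\hat\psi_\theta|^2\le CL^2$.

(d) At $\theta=1$, $\ \mathbb E\max\{\Psi(x)-\Psi(\lambda),R(TZx)\}\le CLB$.

Part (a) bounds the length of the path. Parts (b) and (c) bound the query cost per unit length by about $T/\sqrt H$. Together they give our main technical result.

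**Theorem 1.** Given $B$ and $\beta\in(0,1/2)$, ANNEAL can be implemented with $C\beta^{-3}L^3\frac Bm\frac T{\sqrt H}$ queries so that the following holds. If $(M,\Psi)$ is $B$-regular at $\lambda$, then with probability at least $1-\beta$ the output satisfies
$$\Psi(x)\le\Psi(\lambda)+CLB/\beta,\qquad R(TZx)\le CLB/\beta .$$

Both statements are proved in Appendix C.

### 5.2 Objective and Flow Violation

To apply Theorem 1, we need networks that cover a good occupancy measure while keeping the relevant value functions small in $\|\cdot\|_M$.

**Lemma 3 (Exploration).** Fix $\lambda\in\mathcal F$. With probability at least $0.9$, the output of EXPLORE satisfies $H\,c\cdot\lambda\le CL^2$ and $\|v\|_M^2\le CmL$ for all $v\in\mathcal V$.

**Lemma 4 (Sampling).** With probability at least $1-\beta$, the output of SAMPLE$(x)$ satisfies $H\,c\cdot x\le6/\beta$ and
$$\|v\|_M^2\le C\big(mH\mathcal E_x(v)+mL+\log(1/\beta)\big)\quad\forall v\in[-1,1]^S.$$

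**Theorem 2.** Algorithm 1 makes $\tilde O(m\sqrt H/\xi)$ queries. With probability at least $0.8$,
$$\|\bar x-\lambda^{\bar\pi}\|_1\le\xi,\qquad \Phi(\lambda^{\bar\pi})\le\min_{\mathcal F}\Phi+3\xi .$$

The proofs are in Appendix D. When there is only one action, Theorem 2 estimates the discounted state distribution of an arbitrary Markov chain. We use that case to amplify the success probability.

### 5.3 Convergence Analysis in Policy Space

**Theorem 3 (Zero violation).** Under Assumption 1, for all $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$, there is a quantum algorithm that makes
$$O\Big(\Big(\frac{SA\sqrt H}{\varphi\epsilon}+SAH\Big)\log^{C}\Big(\frac{SAH}{\varphi\epsilon}\Big)\log^2\frac1\delta\Big)$$
queries and returns a stationary policy $\pi$. With probability at least $1-\delta$,
$$f(\lambda^\pi)\ge f^*-\epsilon\qquad\text{and}\qquad h_i(\lambda^\pi)\ge0\quad\forall i\in[I].$$

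The proof is in Appendix E. The first term dominates when $\varphi\epsilon\le H^{-1/2}$. This includes the accuracy range in which Wang et al. (2021) obtain $\sqrt H$ without constraints.

## 6 A Matching Lower Bound

**Theorem 4.** Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\varphi\le1/100$ and $\epsilon\le1/300$. Any quantum algorithm that achieves the conclusion of Theorem 3 with $\delta=1/100$ on all instances satisfying Assumption 1 must make $\Omega(SA\sqrt H/(\varphi\epsilon))$ queries. This holds for a linear objective and two concave constraints.

The proof is in Appendix F. The two constraints are piecewise linear, so the bound also holds for linear CMDPs with sufficiently many constraints.

## 7 Conclusion

In the parameter range of Theorem 4, and for $\varphi\epsilon\le H^{-1/2}$, zero constraint violation has quantum query complexity $\tilde\Theta(SA\sqrt H/(\varphi\epsilon))$. Adding constraints beyond the first two does not increase this rate.

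Three questions remain open:

- Can the additive term $SAH$ be removed?
- Can the algorithm be made gate-efficient?
- What is the best dependence on $A$ when there are only a few linear constraints?

---

# Supplementary Material

## A Preliminaries

### A.1 Comparison of rates

Bounds stated for unnormalized values are converted by substituting $H\epsilon$ for the accuracy and $H\varphi$ for the Slater constant. Logarithmic factors are omitted.

| Work | Simulator | Constraints | Queries |
|---|---|---|---|
| Bai et al. (2022) | classical | $I$ linear | $ISAH^2/(\varphi\epsilon)^2$ |
| Vaswani et al. (2022), tight | classical | one linear | $SAH/(\varphi\epsilon)^2$ |
| Wang et al. (2021), $\epsilon\le H^{-1/2}$ | quantum | none | $SA\sqrt H/\epsilon$ |
| Doriguello (2026) | quantum | none | $S\sqrt AH^{3/2}/\epsilon$ |
| **Theorem 3** | quantum | any number, concave | $SA\sqrt H/(\varphi\epsilon)+SAH$ |
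| **Theorem 4**, lower bound | quantum | two concave | $SA\sqrt H/(\varphi\epsilon)$ |

### A.2 Standard tools

**Prékopa's theorem.** If $W(x,u)$ is jointly convex, then $\int e^{-W(x,u)}d\nu(x)$ is log-concave in $u$.

**Brascamp–Lieb inequality (1976).** We use the following special case. Suppose a law on $\Lambda$ has density proportional to $\exp(-\sum_ja_jx_j\log x_j-V(x))$, where $a_j>0$ and $V$ is Lipschitz and convex. Then every smooth $\phi$ on $\mathbb R^m$ satisfies
$$\mathrm{Var}\,\phi\le\mathbb E\sum_j\frac{x_j}{a_j}(\partial_j\phi)^2.$$

**Paley–Wiener theorem.** Suppose $F$ is analytic in the strip $|\mathrm{Im}\,z|<b$, with $L^2$ norm at most $D$ on each horizontal line. Then $\int e^{\pm2bp}|\hat F(p)|^2dp\le D^2$.

**Exp-concave regret (Hazan, Agarwal and Kale 2007).** Suppose the losses $\ell_t$ on $[0,1]^S$ have $e^{-a\ell_t}$ concave. Then continuous exponential weights has regret at most $(S/a)(1+\log(t+1))$ after every round $t$.

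### A.3 Proof of Lemma 1

(a) Average the identity $(g\cdot v)^2=g\cdot v^2-2v(s_j)\,g\cdot v$.

(b) For $r\in[-1,1]^m$, let $V$ be the unnormalized optimal value function and let $J_r=\max_{\mathcal F}r\cdot\lambda$. Then $\|V\|_\infty\le H$, and the Bellman inequality reads $r_j+Z_j\cdot V\le J_r$. Hence $v=(V+H)/(2H)$ lies in $\mathcal V$, and $r\cdot x-J_r\le-2H\,v\cdot Zx$. The claim follows because $\mathrm{dist}_1(x,\mathcal F)=\max_r(r\cdot x-J_r)$.

(c) Fix $r\in[-1,1]^m$. Let $Hv$ be the unnormalized value function of $\pi_x$, and let $J=r\cdot\lambda^{\pi_x}$. At every state $s$, the Bellman equation gives
$$\sum_{j:s_j=s}x_j(r_j+HZ_j\cdot v-J)=0.$$
By (a), $\mathcal E_x(v)\le v^2\cdot Zx+4/H$. Apply the hypothesis to $v^2$, and use $\mathcal E_x(v^2)\le4\mathcal E_x(v)$. This gives $\mathcal E_x(v)\le7/H$. Therefore $|r\cdot x-J|=H|v\cdot Zx|\le\xi$. Maximize over $r$. ∎

## B Notations

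The letter $C$ denotes absolute constants that may change between occurrences and do not depend on $C_0$. Scalar functions act on vectors entrywise. Fourier transforms are unitary. Inner products $\langle\cdot,\cdot\rangle$ are conjugate-linear in the first argument. In Appendices C.2 and C.3, a prime marks an object belonging to a second oracle $U'$.

## C Proofs for Section 5.1

### C.1 Proof of Lemma 2

**Properties of the penalty.** The function $R$ is the conjugate of a function that is 1-strongly convex in $\|\cdot\|_M$. It is therefore convex and 1-smooth in $\|\cdot\|_*$, with gradient in $[-1,1]^S$. Optimality of the maximizer $v=\nabla R(w)$ along the segment to $0$ gives $v\cdot w\ge\|v\|_M^2$, so $\frac12\|\nabla R\|_M^2\le R$. By Jensen's inequality, $\tilde R$ has all these properties too. Moreover,
$$0\le R(w)\le\tilde R(w)\le\tfrac12(\|w\|_*^2+S).$$
The function $R$ is even and satisfies $R(tw)\le t^2R(w)$ for $t\ge1$. Convexity then gives
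$$R(w-u)\le\tfrac32R(w)+3R(u).\tag{6}$$

We have $1\le\alpha_j\le4\sqrt H$ and $y\log y+1\ge y$. Hence
$$m\,\alpha\cdot x\le W_0(x)\le5mL\,\alpha\cdot x\le20LT.\tag{7}$$

**Parts (a) and (d).** Fix $u$, and write $\mathbb E_u$ for expectation given $u$. Put $w=TZx+u$ and
$$G(x)=\Psi(x)-\Psi(\lambda)+\tilde R(w)+B+\|u\|_*^2,\qquad B_u=LB+\|u\|_*^2 .$$
Note that $\mathbb EB_u\le2LB$. By (5) and (6),
$$G\ge\tfrac14\big(\tilde R(w)+\|u\|_*^2\big),\qquad R(TZx)\le6G,\qquad \Psi(x)-\Psi(\lambda)\le G.\tag{8}$$
The function $G$ is convex and varies by at most $5T$ on $\Lambda$. Since $Z\lambda=0$, we also have $G(\lambda)\le2B_u$.

The set $(1-1/T)\lambda+\Lambda/T$ has $\nu$-measure $T^{-(m-1)}$. On this set, convexity, (3), (5) and (7) give $W_0+\theta G\le CB_u$. Nonnegativity of relative entropy now yields
$$\mathbb E_u[W_0+\theta G]\le-\log\int e^{-W_0-\theta G}d\nu\le CB_u.\tag{9}$$
Together with (7) and (8), this proves (d) and the first claim of (a).

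For the second claim, (9) and $G\le2B_u+5T$ give $0\le\mathbb E_uG\le CB_u/\tau_\theta$. Also, $\frac d{d\theta}\mathbb E_uG=-\mathrm{Var}(G\mid u)$. Integration by parts gives
$$\int_0^1\tau_\theta\mathrm{Var}(G\mid u)\,d\theta\le CB_u\Big(1+\int_0^1\frac{d\theta}{\tau_\theta}\Big)\le CLB_u.$$
Average over $u$.

**Part (b).** Let $v=\nabla\tilde R(w)$ and $\bar v=\mathbb E_uv$. Since $\nabla\log\mathcal N_\theta(u)=-\theta\bar v$,
$$\nabla_w\log\psi_\theta=-\tfrac12M^{-1}u-\tfrac12\theta(v-\bar v).$$
It therefore suffices to prove the bound for the three vectors $M^{-1}u$, $\theta(v-\bar v)$ and $\theta\bar v$.

*The two fluctuation terms.* Smoothness of $\tilde R$ and Prékopa's theorem give, for every $a\in\mathbb R^S$,
$$\mathbb E_ue^{-\theta a\cdot v-\theta\|a\|_*^2/2}\le\frac{\mathcal N_\theta(u+a)}{\mathcal N_\theta(u)}\le e^{-\theta a\cdot\bar v}.$$
Thus $y=\theta(v-\bar v)$ satisfies $\mathbb Ee^{a\cdot y}\le e^{\|a\|_*^2/2}$. So does $y=M^{-1}u$.

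For either vector, let $\Gamma=\max_g(g\cdot y)^2/\|g\|_*^2$, where $g$ ranges over all nonzero vectors $e_{s'}-e_s$. Then $\Pr(\Gamma>t)\le S^2e^{-t/2}$, so $\mathbb E(\Gamma-6L)_+\le2/T$. We have $\sigma_j(y)^2\le\Gamma c_j\le\Gamma\alpha_j^2/H$. Hence
$$\mathbb E\sum_j\frac{x_j}{\alpha_j}\sigma_j(y)^2\le\frac{\mathbb E[\Gamma\,\alpha\cdot x]}H\le\frac{6L\,\mathbb E[\alpha\cdot x]+8}H\le\frac{CL^2B}{mH}.$$

*The mean term.* We first show that $\bar v$ obeys an approximate Bellman inequality. Put $V(x)=W_\theta(x,TZx+u)$. The map $x\mapsto x_t=(1-t)x+te_j$ sends $\Lambda$ into itself with Jacobian $(1-t)^{m-1}$. By a change of variables and Jensen's inequality,
$$\mathbb E_u[V(x_t)-V(x)]\ge(m-1)\log(1-t).$$
Use convexity of $W_0$ and $\Psi$, divide by $t$, and let $t\downarrow0$. The result is
$$-m\le W_0(e_j)+T/H+\theta TZ_j\cdot\bar v-\theta\,\mathbb E_u[v\cdot(w-u)].$$
By convexity of $\tilde R$, we have $v\cdot(w-u)\ge-\tilde R(u)\ge-B_u$. Therefore
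$$-\theta TZ_j\cdot\bar v\le6mL\alpha_j+T/H+B_u.\tag{10}$$

Let $z=(1+\bar v)^2/4\in[0,1]^S$. Apply Lemma 1(a) to $1+\bar v\in[0,2]^S$ and use (10):
$$\theta\,\mathcal E_x(\bar v)\le4\theta\,z\cdot Zx+\tfrac4T\big(6mL\,\alpha\cdot x+T/H+B_u\big).$$
Across every edge, $z$ changes by no more than $\bar v$ does. Hence $\|z\|_M^2\le S+\|\bar v\|_M^2\le S+2\mathbb E_u\tilde R(w)$. Also, $Tz\cdot Zx\le R(TZx)+\frac12\|z\|_M^2$ by the definition of $R$. Now (7)–(9) give
$$\mathbb E_u[\theta\,\mathcal E_x(\bar v)]\le C(LB_u/T+1/H).$$
Average over $u$, and use $\theta\le1$, $\alpha_j\ge1$ and $T\ge mH$.

**Part (c).** As a Gaussian convolution, $\tilde R$ is entire, and $|\partial_s\tilde R(w+\mathrm iye_s)|\le e^{y^2/2}$. So for $|y|\le1/8$, shifting $w$ by $\mathrm iye_s$ changes $\tilde R$ by at most $1/4$. It follows that
$$\big|\mathcal N_\theta(u+\mathrm iye_s)/\mathcal N_\theta(u)-1\big|\le e^{1/4}-1<1/3.$$
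The same shift multiplies $|\sqrt q|$ by at most $e^{y^2/4}$, because $M\succeq\mathrm{Id}$.

Thus $\psi_\theta$ extends analytically in $w_s$ to this strip, with $|\psi_\theta(x,w+\mathrm iye_s)|\le2\psi_\theta(x,w)$. The Paley–Wiener theorem gives $\int e^{\pm p_s/4}|\hat\psi_\theta|^2\le4$. Summing over states and signs gives $\int e^{\|p\|_\infty/4}|\hat\psi_\theta|^2\le8S$, which implies (c). ∎

### C.2 State conversion

Let $O_U=|1\rangle\langle0|\otimes U+|0\rangle\langle1|\otimes U^\dagger$, tensored with the identity on any workspace. This is a Hermitian unitary that costs two queries. The next lemma is a form of the result of Belovs and Yolcu (2023). We include its short proof.

**Lemma 5.** Let $\psi^0$ be a known unit vector, and let $\psi_U$ be unit vectors indexed by a set of oracles. Suppose there are vectors with $\|a_U\|\le A_1$ and $\|b_U\|\le A_2$ such that, for all $U,U'$ in the set,
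$$\langle\psi_U,\psi_{U'}\rangle-1=D(U,U')+\overline{D(U',U)},\qquad D(U,U')=\langle a_U,(O_U-O_{U'})b_{U'}\rangle .$$
Then $\psi_U$ can be prepared within distance $\beta$ using $O(1+A_1A_2/\beta^2)$ queries.

*Proof.* Rescale so that $A_1=A_2$. Put $y^\pm_U=(O_Ua_U\pm b_U)/\sqrt2$ and $y_U=y_U^-\oplus O_Uy_U^+$. Then $\|y_U\|^2\le2A_1A_2$. Expanding, and using $O_U^2=\mathrm{Id}$, gives
$$\langle O_Uy_U,O_{U'}y_{U'}\rangle-\langle y_U,y_{U'}\rangle=D(U,U')+\overline{D(U',U)}.$$
So the families $\psi^0\oplus O_Uy_U$ and $\psi_U\oplus y_U$ have the same Gram matrix. After enlarging the workspace, a single unitary independent of $U$ maps the first family to the second.

Consider the vector $N^{-1/2}(\psi^0\oplus\dots\oplus\psi^0\oplus y_U)$, with $N$ copies of $\psi^0$. In step $k$, apply $O_U$ to the last summand, and then apply the unitary to the $k$th and last summands. After $N$ steps, every copy of $\psi^0$ has become $\psi_U$, and $y_U$ is unchanged.

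The algorithm runs these steps with $0$ in place of $y_U$. Its output is within $2\|y_U\|/\sqrt N$ of $\psi_U$ tensored with a fixed state. ∎

### C.3 Proof of Theorem 1

By Bernstein's inequality, $CH\log(m/\beta)$ samples per pair estimate every $c_j+1/H$ within a factor of 2, with probability $1-\beta/5$. This gives weights satisfying (3), and we fix them. Formula (4) then defines states for every oracle, all with the same known $W_\theta$. The identities below hold for all oracles. The norm bounds hold for the true one.

**Step 1: the change in overlap is linear in $Z-Z'$.** Let $\phi=\psi'_\theta/\psi_\theta$, viewed as a function of $x$ and $u=w-TZx$. The known factor cancels, so
$$\phi=\frac{\chi'_\theta(u+T(Z-Z')x)}{\chi_\theta(u)}.$$
Differentiating in $x_j$ with $u$ fixed gives
$$\psi_\theta\,\partial_j\phi=T(Z_j-Z'_j)\cdot\big(\nabla_w+\tfrac\theta2\nabla\tilde R\big)\psi'_\theta .\tag{11}$$
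Differentiating (4) in $\theta$ gives
$$\langle\partial_\theta\psi_\theta,\psi'_\theta\rangle=-\tfrac12\,\mathbb E\,\mathrm{Cov}(\Psi+\tilde R,\phi\mid u).$$

Apply Cauchy–Schwarz, the Brascamp–Lieb inequality given $u$, and Lemma 2(a):
$$\Big|\int_0^1\langle\partial_\theta\psi_\theta,\psi'_\theta\rangle d\theta\Big|^2\le\frac{CL^2B}m\int_0^1\frac1{\tau_\theta}\,\mathbb E\sum_j\frac{x_j}{\alpha_j}(\partial_j\phi)^2\,d\theta .$$
The right side is finite because $\nabla\log\chi'_\theta$ grows at most linearly. The same inequality holds for finite linear combinations of the paths $\psi'$ over different $U'$. For an arbitrary $U$ it holds with some finite constant, since $\Psi+\tilde R$ has bounded oscillation given $u$.

By the Riesz representation theorem and (11), there are real functions $\eta_{j,\theta}(x,w)$, depending on $U$ but not on $U'$, such that
$$\int_0^1\langle\partial_\theta\psi_\theta,\psi'_\theta\rangle d\theta=\int_0^1D_\theta(U,U')\,d\theta,$$
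where
$$D_\theta(U,U')=\frac T{\sqrt{\tau_\theta}}\sum_j\Big\langle\eta_{j,\theta},\sqrt{\tfrac{x_j}{\alpha_j}}\,(Z_j-Z'_j)\cdot\big(\nabla_w+\tfrac{\theta_+}2\nabla\tilde R\big)\psi'_\theta\Big\rangle.\tag{12}$$
Their total squared norm is at most $CL^2B/m$.

The state $\psi_0$ still depends on $U$. We therefore extend the path to $\theta\in[-1,0)$ by
$$\psi_\theta=e^{-W_0(x)/2}\chi_0\big(w-(1+\theta)TZx\big).$$
Since $\mathcal N_0$ is a known constant, $\psi_{-1}$ is known. On this interval, integration by parts gives
$$\tfrac d{d\theta}\langle\psi_\theta,\psi'_\theta\rangle=T\langle\psi_\theta,(Z-Z')x\cdot\nabla_w\psi'_\theta\rangle .$$
This equals $D_\theta(U,U')+D_\theta(U',U)$ if we set $\tau_\theta=1$ and $\eta_{j,\theta}=\frac12\sqrt{\alpha_jx_j}\,\psi_\theta$. Lemma 2(a) bounds the squared norm of these functions by $CLB/m$.

With $D=\int_{-1}^1D_\theta\,d\theta$, we conclude that
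$$\langle\psi_1,\psi_1'\rangle-1=D(U,U')+D(U',U),\qquad\|\eta\|^2\le CL^2B/m .$$

**Step 2: factoring through the oracle.** Let $\Omega$ consist of two copies of $[-1,1]\times\Lambda\times\mathbb R^S$, one for each term in (12).

- On the first copy, take the Fourier transform in $w$. Let $p$ be the frequency, replace $\eta_j$ by $\hat\eta_j$, and put $\zeta=\mathrm iT\hat\psi_\theta/\sqrt{\tau_\theta}$.
- On the second copy, put $p=\frac{\theta_+}2\nabla\tilde R(w)$ and $\zeta=T\psi_\theta/\sqrt{\tau_\theta}$.

Then $p$ is a known real vector at every point of $\Omega$, and
$$D(U,U')=\sum_j\int_\Omega\overline{\eta_j}\,\sqrt{x_j/\alpha_j}\,\zeta'\,(Z_j-Z_j')\cdot p .$$

Let $o_j=|0\rangle|j,0\rangle$ and $\omega_j=O_Uo_j$. Let $F=F_{j,p}$ multiply the next-state basis vector $|s\rangle$ by $p(s)-p(s_j)$. Then $\|F\omega_j\|=\sigma_j(p)$ and $\langle\omega_j,F\omega_j\rangle=Z_j\cdot p$. Whatever the junk states are,
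$$(Z_j-Z'_j)\cdot p=\langle F\omega_j,(O_U-O_{U'})o_j\rangle+\langle o_j,(O_U-O_{U'})F\omega'_j\rangle,$$
because the two cross terms cancel. So for any known positive functions $\hat\sigma_j(p)$, the form required by Lemma 5 holds with
$$a_U=\Big(\eta_j\big[\tfrac{F\omega_j}{\hat\sigma_j(p)}\oplus o_j\big]\Big)_{j,\Omega},\qquad b_U=\Big(\sqrt{\tfrac{x_j}{\alpha_j}}\,\zeta\,\big[\hat\sigma_j(p)\,o_j\oplus F\omega_j\big]\Big)_{j,\Omega}.$$

**Step 3: balancing the norms.** Draw $n_0=\lceil H\rceil$ fresh edges $g_{j,t}$ for each pair, and set
$$\hat\sigma_j(p)^2=\frac1{n_0}\Big(1+4\|p\|_\infty^2+\sum_{t\le n_0}(g_{j,t}\cdot p)^2\Big).$$
For fixed $p$, we have $\mathbb E\hat\sigma_j^2\le\sigma_j^2+(1+4\|p\|_\infty^2)/H$.

We also have $\mathbb E[\sigma_j^2/\hat\sigma_j^2]\le1$. To see this, let $X_t=(g_{j,t}\cdot p)^2$ and add one more independent copy $X_0$. Since $X_0\le4\|p\|_\infty^2$, the expectation is at most $\mathbb E[n_0X_0/(1+\sum_{t=0}^{n_0}X_t)]$. By exchangeability, this is at most 1.

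Neither $\eta$ nor $\zeta$ depends on these fresh edges. For $\theta<0$, we have $|\hat\psi_\theta|=|\hat\psi_0|$. Plancherel's theorem and Lemma 2(b),(c) therefore give
$$\mathbb E\|a_U\|^2\le\frac{CL^2B}m,\qquad \mathbb E\|b_U\|^2\le T^2\,\frac{CL^2B}{mH}\int_{-1}^1\frac{d\theta}{\tau_\theta}\le\frac{CT^2L^3B}{mH}.$$

Having drawn the edges, consider the set of oracles whose two squared norms are at most $5/\beta$ times these bounds. This set is determined by known data. By Markov's inequality, it contains the true oracle with probability at least $1-2\beta/5$.

On this set, Lemma 5 prepares $\psi_1$ within distance $\beta/5$ using $C\beta^{-3}L^3(B/m)T/\sqrt H$ queries. This bound also covers the classical samples, because $T/\sqrt H\ge mH$. Finally, Lemma 2(d) and Markov's inequality give the guarantee on $x$, with a further failure probability of $\beta/5$. ∎

## D Proofs for Section 5.2

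### D.1 The procedure EXPLORE and proof of Lemma 3

EXPLORE uses the elliptical bonus familiar from linear bandits. Each pair holds a wealth $k_j$, initially 1, and $M_1=\mathrm{Id}$. For $t=1,\dots,n$:

1. Obtain $v_t\in[0,1]^S$ from continuous exponential weights on the past losses.
2. Choose $j$ with probability proportional to $k_j+1$, and sample an edge $g_t$ from it. Put $\omega_t=k_j/(k_j+1)$ and $r_t=g_t^\top M_t^{-1}g_t$.
3. Add $\omega_t(e^{r_t+g_t\cdot v_t}-1)$ to $k_j$, and set $M_{t+1}=M_t+\omega_tg_tg_t^\top$.
4. Reveal the loss $\ell_t(v)=\omega_t(e^{g_t\cdot v}-1)$.

The output is $M=M_{n+1}$.

**Total wealth.** By convexity of the exponential, step 3 multiplies $k_j$ by at least $\exp\big((r_t+g_t\cdot v_t)/(k_j+1)\big)$. So wealth stays positive. Since $r_t\le2$, the amount added is at most $\ell_t(v_t)+9\omega_tr_t$. Moreover,
$$\sum_t\omega_tr_t\le2\sum_t\log(1+\omega_tr_t)=2\log\det M\le CSL .$$
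The losses are exp-concave with $a=1/e$. So after any round $t$, for every $v\in[0,1]^S$,
$$0\le\sum_jk_j\le CmL+\sum_{t'\le t}\ell_{t'}(v).\tag{13}$$
Taking $v=0$ shows that $\sum_j(k_j+1)\le CmL$ at all times.

**Coverage.** Given the past, the expected increase of $\sum_j\lambda_j\log k_j$ in round $t$ is at least
$$\frac{\sum_j\lambda_j\big(\mathbb E_j[g^\top M_t^{-1}g]+Z_j\cdot v_t\big)}{\sum_j(k_j+1)}.$$
The term containing $v_t$ vanishes because $Z\lambda=0$. Summing over rounds and using $M_t\preceq M$ gives
$$\frac{n\,\mathbb E[c\cdot\lambda]}{CmL}\le\log(CmL).$$
By Markov's inequality, $H\,c\cdot\lambda\le CL^2$ with probability $0.95$.

**Value functions.** Fix $v\in\mathcal V$. Let $y_t=g_t\cdot v/(1+v(s_t))\in[-\frac12,1]$, where $s_t$ is the state of the pair chosen in round $t$. Apply (13) to $\frac12\log(1+v)$, and use $\sqrt{1+y}-1\le y/2-y^2/12$. This gives
$$\tfrac1{12}\sum_t\omega_ty_t^2\le CmL+\tfrac12\sum_t\omega_ty_t .$$

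The conditional mean of $\omega_ty_t$ is at most $1/H$. Apply $e^{z-z^2}\le1+z$ to $z=\omega_ty_t/12$, and then Markov's inequality. With probability at least $1-\delta'$,
$$\sum_t\omega_ty_t\le\tfrac1{12}\sum_t\omega_ty_t^2+n/H+12\log(1/\delta').$$
Since $(g_t\cdot v)^2\le4y_t^2$, the last two displays give $\|v\|_M^2\le C(mL+\log(1/\delta'))$.

Take a union bound over a $1/n$-net of $\mathcal V$ in $\ell_\infty$, which has at most $(n+1)^S$ points. Any vector of sup norm at most $1/n$ has squared $M$-norm at most 5. So with probability $0.95$, the bound $CmL$ holds on all of $\mathcal V$. ∎

### D.2 Proof of Lemma 4

Let $g$ be one more independent edge with $j\sim x$. By exchangeability,
$$\mathbb E[g^\top(M+gg^\top)^{-1}g]\le S/(n+1).$$
Since $g^\top M^{-1}g\le2$, the Sherman–Morrison formula gives $\mathbb E[c\cdot x]\le3/H$. Markov's inequality proves the first claim with probability $1-\beta/2$.

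For fixed $v$, the variables $X_t=(g_t\cdot v)^2/4$ lie in $[0,1]$, so $\mathbb Ee^{X_t}\le e^{2\mathbb EX_t}$. Hence
$$\sum_t(g_t\cdot v)^2\le2n\mathcal E_x(v)+4\log(1/\delta')$$
with probability $1-\delta'$. Take a union bound over a $1/n$-net of the cube. The triangle inequality for $\|\cdot\|_M$ and $\mathcal E_x^{1/2}$ extends the bound to all $v$. ∎

### D.3 Proof of Theorem 2

Use $\beta=1/(20(K+1))$ in every call, so that $1/\beta\le CL$. The total failure probability below is at most $0.1+(2K+1)\beta\le0.2$.

**Step 2 of the algorithm.** Let $\lambda^*$ minimize $\Phi$ over $\mathcal F$, and apply Lemma 3 to it. By Lemma 1(b) and the definition of $R$,
$$\mathrm{dist}_1(x,\mathcal F)\le\frac{2H}T\big(R(TZx)+CmL\big)\quad\forall x\in\Lambda.\tag{14}$$
Since $\Phi(\lambda^*)\le\Phi(x)+\mathrm{dist}_1(x,\mathcal F)$, the second condition in (5) holds with $B=CmL$. The first condition follows from Lemma 3 and Jensen's inequality.

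Theorem 1 and (14) now give
$$\Phi(x^0)-\Phi(\lambda^*)\le\frac{CmHL^3}T\le\xi,\qquad \|x^0-\lambda\|_1\le\frac{CmHL^3}T\le\xi,$$
where $\lambda$ is a point of $\mathcal F$ nearest to $x^0$.

**Step 3 of the algorithm.** We show by induction that $\|x^k-x^0\|_1\le\xi$. Suppose this holds for the earlier iterates. Then $\|\lambda-\bar x^{k-1}\|_1\le2\xi\le2H^{-1/2}$. By Lemma 4, the resistances of $M_k$ satisfy
$$\sum_j\lambda_j\sqrt{1+Hc_j}\le\sqrt{1+6/\beta}+2\xi\sqrt{3H}\le CL .$$
The function $\Psi=\frac T{4H}\|\cdot-x^0\|_1$ is nonnegative, and $\Psi(\lambda)\le CmL^3$. So (5) holds at $\lambda$ with $B=CmL^3$, with the same constant in every round.

Theorem 1 gives $\|x^k-x^0\|_1\le CmHL^5/T\le\xi$, which completes the induction. It also gives $R(TZx^k)\le CmL^5$. Together with Lemma 4, this shows that for all $v\in[-1,1]^S$,
$$T|v\cdot Zx^k|\le CmL^5+CmH\,\mathcal E_{\bar x^{k-1}}(v).$$

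The averaging rule gives
$$\bar x=2^{-K}x^0+\sum_{k=1}^K2^{k-K-1}x^k,\qquad \bar x\ge2^{k-K-1}\bar x^{k-1}\ \text{ entrywise}.$$
Since $2^{-K}\le1/T$, it follows that
$$T|v\cdot Z\bar x|\le CmL^5+CKmH\,\mathcal E_{\bar x}(v).$$
For large $C_0$, this implies the hypothesis of Lemma 1(c). Hence $\|\bar x-\lambda^{\bar\pi}\|_1\le\xi$. Since also $\|\bar x-x^0\|_1\le\xi$, we get $\Phi(\lambda^{\bar\pi})\le\Phi(\lambda^*)+3\xi$.

**Queries.** Each of the $K+1$ annealing runs costs at most $CL^9T/\sqrt H$, which dominates the cost of building its network. The total is $O(L^{15}m\sqrt H/\xi)$. ∎

## E Proofs for Section 5.3

### E.1 Proof of Theorem 3

Take $\Phi$ from (2), and let $\xi=\min\{\varphi\epsilon/216,H^{-1/2}\}$.

**Amplification.** Run Algorithm 1 independently $O(\log(1/\delta))$ times. With probability $1-\delta/2$, some returned policy has $\Phi$-value within $3\xi$ of the minimum.

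Each returned policy defines an MDP with one action. Its oracle costs one query, with the action register treated as junk. Run Algorithm 1 on this MDP $O(\log(1/\delta))$ times with $\Phi=0$, and keep an output that is within $2\xi$ of more than half of the outputs. By Theorem 2 and a Chernoff bound, this estimates the state distribution of every candidate within $3\xi$, with probability $1-\delta/2$. The occupancy measures are then known to the same accuracy.

Return the candidate with the smallest estimated value of the objective (2). Its occupancy measure $\lambda$ satisfies
$$\Phi(\lambda)\le\min_{\mathcal F}\Phi+9\xi\le\min_{\mathcal F}\Phi+\varphi\epsilon/24.\tag{15}$$
The query count follows from Theorem 2.

**Zero violation.** Let $f_\kappa$ be the maximum of $f$ over $\{x\in\mathcal F:d(x)=0\}$. Mixing an optimizer of (1) with $\hat\lambda$, at weight $\kappa/\varphi$, shows that
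$$f_\kappa\ge f^*-2\kappa/\varphi=f^*-\epsilon/3.$$
Write $d=d(\lambda)$. Mixing $\lambda$ with $\hat\lambda$, at weight $d/(\varphi-\kappa+d)\le2d/\varphi$, gives a point at which every $h_i$ is at least $\kappa$. Hence $f(\lambda)\le f_\kappa+4d/\varphi$.

By (15),
$$d-\tfrac\varphi8\big(f(\lambda)-f_\kappa\big)\le\varphi\epsilon/12 .$$
The last two inequalities give $d\le\varphi\epsilon/6=\kappa$, so $h_i(\lambda)\ge0$ for every $i$. Since $d\ge0$, the last display also gives $f(\lambda)\ge f_\kappa-2\epsilon/3\ge f^*-\epsilon$. ∎

## F Proof of Theorem 4

**The instances.** Let $N=S-2$ and $\Delta=2000\varphi\epsilon\le1/15$. The states are $1,\dots,N$ and two absorbing states $o$ and $\bot$. Set $\rho(o)=1/2$ and $\rho(s)=1/(2N)$ for $s\le N$.

For $z\in\{\pm1\}^{N\times A}$, action $a$ at state $s\le N$ moves to $\bot$ with probability
$$\ell_{sa}=\frac{1-\gamma}{2\gamma}(1-\Delta z_{sa}),$$
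and otherwise stays at $s$. With $D(\lambda)=\sum_{s\le N,a}\lambda(s,a)$, define
$$f=\lambda(o,1),\qquad h_1=D-\tfrac13+2\varphi-8\varphi\lambda(o,1),\qquad h_2=\varphi-\sum_{s\le N,a}\Big(\lambda(s,a)-\frac1{NA}\Big)_+ .$$
These functions are concave, 1-Lipschitz and independent of $z$.

For a policy $\pi$, let $b_s=\sum_a\pi(a|s)z_{sa}$ and $b(\pi)=\frac1N\sum_sb_s$. State $s$ has occupancy $1/(N(3-\Delta b_s))$, which lies in $[\frac1{4N},\frac1{2N}]$. Hence
$$0\le D-\tfrac13-\tfrac\Delta9b(\pi)\le\tfrac{\Delta^2}{18},\qquad |D-\tfrac13|\le\varphi .\tag{16}$$
Given the policy on the first $N$ states, the largest reward allowed by $h_1$ is therefore $\frac14+(D-\frac13)/(8\varphi)$.

Let $\bar z_s$ be the mean of $z_{sa}$ over $a$, and define
$$\pi^z(a|s)=\frac{1+(z_{sa}-\bar z_s)/2}A\le\frac2A .$$
This policy has $h_2=\varphi$. If it avoids action 1 at $o$, it also has $h_1\ge\varphi$, so Assumption 1 holds. For uniform $z$, we have $\mathbb E\,b(\pi^z)=(1-1/A)/2\ge1/4$.

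**A good policy is correlated with $z$.** Suppose $\pi$ is feasible and $\epsilon$-optimal. Then $D(\lambda^\pi)\ge D(\lambda^{\pi^z})-8\varphi\epsilon$. By (16),
$$b(\pi)\ge b(\pi^z)-\Delta/2-72\varphi\epsilon/\Delta\ge b(\pi^z)-0.07 .$$
Put $y_{sa}=\min\{1,A\pi(a|s)/4\}$ and $X=\frac1{NA}\sum_{s,a}z_{sa}y_{sa}$. The constraint $h_2\ge0$ gives $b(\pi)\le4X+4\varphi$.

So $4X\ge b(\pi^z)-0.11$ when the algorithm succeeds, and $4X\ge b(\pi^z)-5$ always. Averaging over $z$ and the algorithm gives $\mathbb EX\ge0.02$.

**Correlation requires many queries.** Implement pair $j$ by a rotation through the angle $\arcsin\sqrt{\ell_j}$, followed by a fixed relabeling. Flipping $z_j$ changes only block $j$ of the oracle, and by at most $3\Delta/\sqrt H$ in operator norm.

Defer all measurements. Let $\psi_z$ be the algorithm's state, let $z^j$ be $z$ with entry $j$ flipped, and let $\Pi_j$ project onto queries to pair $j$. Consider
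$$Y=\sum_j\mathbb E_z\big[1-\mathrm{Re}\langle\psi_z,\psi_{z^j}\rangle\big].$$
Initially $Y=0$. One query changes $Y$ by at most
$$\frac{3\Delta}{\sqrt H}\sum_j\mathbb E_z\|\Pi_j\psi_z\|\|\Pi_j\psi_{z^j}\|\le\frac{3\Delta}{\sqrt H}.$$

At the end, $\mathbb E[z_jy_j]\le\frac12\mathbb E_z\|\psi_z-\psi_{z^j}\|$, because $y_j\in[0,1]$. The average of these distances over $j$ is thus at least $0.04$. By Jensen's inequality, $Y\ge0.0008\,NA$. The number of queries is therefore
$$\Omega\Big(\frac{NA\sqrt H}\Delta\Big)=\Omega\Big(\frac{SA\sqrt H}{\varphi\epsilon}\Big).\qquad∎$$
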